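\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Coding for phase-insensitive bosonic channels with Gaussian interference known at the encoder: The capacity with unrestricted quantum inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the classical capacity of the bosonic dirty paper channel. This is a phase-insensitive Gaussian channel (pure loss, thermal loss, amplification or additive noise) whose output is displaced by i.i.d.\ circularly symmetric Gaussian interference, known in advance to the encoder but not to the decoder. Subject to a mean photon number constraint, the encoder may send arbitrary states: squeezed, non-Gaussian, or entangled across channel uses. The capacity is an explicit optimization over two real parameters, and coherent states achieve it. For all positive signal and interference powers it is strictly below the interference-free capacity, so no quantum encoding restores Costa's theorem. When the encoder receives only a description of the interference, of any positive rate, we bound the capacity and find the capacity per photon exactly. The converse rests on a sharp entropy inequality for any number of modes, which has the Berezin--Lieb bound and the Gaussian minimum output entropy theorem as limiting cases.
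\end{abstract}

\section{Introduction}
A sender who learns the random state of a channel before transmitting can code around it. Gel'fand and Pinsker \cite{gp} found the resulting capacity for classical memoryless channels, and Heegard and El Gamal \cite{heg} considered a sender who receives only a compressed description of the state. For channels with a quantum output, Boche, Cai and N\"otzel \cite{bcn} gave a regularized formula. Warsi and Coon \cite{wc} gave an information-spectrum formula that allows rate limited descriptions and arbitrary memory, and Pereg \cite{pereg1} extended the regularized formula to quantum inputs.

Each of these quantum formulas optimizes over unboundedly many channel uses. The classical reduction to one use places past outputs inside a classical auxiliary variable, which is impossible when the outputs are quantum. The formulas therefore leave open a basic question: how much is lost because the receiver does not know the state? Bernard and Padakandla \cite{bp} recently exhibited a loss for a qubit channel, for the causal capacity and for the single-letter non-causal inner bound.

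In this paper we answer the question for the standard model of optical communication. Its classical counterpart is the following theorem of Costa \cite{costa}. Logarithms are natural, and $\CN(0,Q)$ is the circularly symmetric complex Gaussian law of variance $Q$.

\begin{theorem}[Costa]
Consider the complex additive Gaussian channel with signal power $P$, noise variance $N>0$, and i.i.d.\ $\CN(0,Q)$ interference known non-causally to the encoder. Its capacity is $\log(1+P/N)$ for every $Q$.
\end{theorem}

In the bosonic version, Alice sends light through a phase-insensitive Gaussian channel $\cN_{\eta,N}$ with power gain $\eta$ and $N$ noise photons at the output. Each output mode is then displaced by $S_i\sim\CN(0,Q)$, and Bob measures all the modes jointly. We write $P$ for $\eta$ times the mean number of photons that Alice may send per use. Let $g(x)=(x+1)\log(x+1)-x\log x$, and for $p>0$, $q\ge0$, $0\le t\le1$ put
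\begin{equation}\label{R}
\sR(p,q,t)=g(N+p+q)-g\Big(N+\frac{pq(1-t)^2}{p+t^2q}\Big)-\log\Big(1+\frac{t^2q}{p}\Big).
\end{equation}
Pereg \cite{pereg1,pereg2} introduced this model for lossy channels and evaluated Costa's scheme on it.

\begin{theorem}[Pereg]\label{pereg}
The rate $\max_{0\le t\le1}\sR(P,Q,t)$ is achievable with coherent states.
\end{theorem}

Revealing the interference to Bob gives the upper bound $g(N+P)-g(N)$ \cite{loss,ghg}, and we know of no better published converse. A matching converse has to control both the correlations between channel uses and the non-classical states that Alice might send. The latter are real competitors. For example, when $\eta=1$ and $N=0$, squeezing one quadrature and measuring it gives a classical channel, on which Costa's scheme attains $\log(1+2P)$ for every $Q$.

\subsection*{Our Result}
Let $C(P,R_S)$ be the capacity when a helper, Charlie, describes the interference to Alice at rate $R_S$. Let $C(P,\infty)$ be the capacity when she knows it exactly. Section \ref{defs} gives the definitions; Alice's states are restricted only by their mean energy. For $v>0$ put
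\begin{equation}\label{nu}
L(v)=\frac1{g'(N+v)}=\frac{1}{\log\big(1+\frac1{N+v}\big)},\qquad \nu(v)=L(v)-v .
\end{equation}
Since $L(v)$ is the logarithmic mean of $N+v$ and $N+v+1$, we have $N<\nu(v)<N+\frac12$.

\begin{theorem}\label{main}
Let $\eta>0$, $N\ge\max\{0,\eta-1\}$ and $P,Q>0$, and let the interference be i.i.d.\ $\CN(0,Q)$. Then
\[
C(P,\infty)=\sC(P,Q,N):=\sup_{\mu^2Q<P,\ 0\le t\le1}\sR\big(P-\mu^2Q,\,(1-\mu)^2Q,\,t\big),
\]
where $\mu$ is real. Coherent states achieve this rate, and $\sC(P,Q,N)\le P/\nu(Q)$. For $0<R_S<\infty$ and $d=Qe^{-R_S}$,
\[
\sC(P,Q-d,N+d)\le C(P,R_S)\le\sC(P,Q,N).
\]
\end{theorem}

In the optimal scheme Alice cancels a fraction $\mu$ of the interference and precodes against the rest. This combination is known from classical multiple access problems \cite{kl}. The new part of Theorem \ref{main} is the converse, which follows from the next inequality. Write $A_i=\sqrt{\eta_i}\,a_i$, where $a_i$ is the annihilation operator of input mode $i$, and put
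\[
\Delta_i(z,\sigma)=\tr\big[\sigma(A_i-z_i)^\dagger(A_i-z_i)\big].
\]

\begin{theorem}\label{ineq}
Let $\cN=\bigotimes_{i=1}^n\cN_{\eta_i,N_i}$ and $c_1,\dots,c_n>0$. Let $Z\in\mathbb{C}^n$ be a random vector with a density and a finite second moment. Let $\sigma$ be a random $n$-mode state, arbitrarily dependent on $Z$, with finite expected photon number. Then
\[
h(Z)-H\big(\cN(\E\sigma)\big)\le\sum_{i=1}^n\big[c_i\,\E\Delta_i(Z,\sigma)+\Gamma_{N_i}(c_i)\big],
\]
where $\Gamma_N(c)=\sup_{s>0,\,v\ge0}\big\{\log(\pi es)-g(N+v)-c(\sqrt s-\sqrt v)^2\big\}$.
\end{theorem}

The constants are sharp: take independent Gaussian $Z_i$ and coherent states with amplitudes proportional to $Z_i$. For the identity channel and $\sigma=\ket Z\bra Z$, optimizing the $c_i$ gives the Berezin--Lieb bound $H(\E\sigma)\ge h(Z)-n\log\pi$ \cite{berezin,lieb}. If $Z$ is independent of $\sigma$ and $c_i\to0$, we recover, for finite-energy inputs, the minimum output entropy theorem of Giovannetti, Holevo and Garc\'{\i}a-Patr\'on \cite{ghg}. The recently proved entropy photon-number inequality \cite{epni} concerns independent inputs, whereas here the signal depends on the interference.

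We prove Theorem \ref{ineq} by studying an extremal ensemble. Phase-averaged second variations at an extremizer also appear in Adesso's work on Gaussian entanglement of formation \cite{adesso}, and the quadratic forms that we compare are monotone metrics in the sense of Petz \cite{petz}.

\begin{corollary}\label{cor}
Let $\eta,N,P,Q$ be as in Theorem \ref{main}.
\begin{description}
\item[$(a)$] Neither of the earlier bounds is tight:
\[\max_t\sR(P,Q,t)<C(P,\infty)<g(N+P)-g(N).\]
\item[$(b)$] For every $0<R_S\le\infty$, the capacity per received signal photon is
\[\sup_{P>0}\frac{C(P,R_S)}P=\lim_{P\to0}\frac{C(P,R_S)}P=\frac1{\nu(Q)}.\]
\item[$(c)$] Replace the i.i.d.\ interference by any sequence $\{S^n\}$ with $|S^n|^2/n\to Q$ in probability, known exactly to Alice. Then the capacity is at least $\sC(P,Q,N)$.
\item[$(d)$] Let each channel use consist of finitely many modes with parameters $(\eta_j,N_j,Q_j)$ as above and independent interference, known exactly to Alice. With $E$ input photons per use, the capacity is $\sup\sum_j\sC(\eta_jE_j,Q_j,N_j)$ over $E_j\ge0$ with $\sum_jE_j\le E$, where $\sC(0,\cdot,\cdot)=0$.
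\end{description}
\end{corollary}

For the pure-loss channel the capacity per photon is infinite when there is no interference. By $(b)$, Gaussian interference of any positive power makes it finite, whatever states Alice sends. As $Q\to\infty$ it tends to $2$ nats, the value attained by homodyne detection. Part $(c)$ parallels a classical result of Cohen and Lapidoth \cite{cl}.

\begin{proof}
$(a)$ Substituting $g(y)=1+\int_0^1\log(y+x)\,dx$ in \eqref{R} gives
\begin{equation}\label{lossformula}
\sR(p,q,t)=g(N+p)-g(N)-\int_N^{N+1}\log\Big(1+\frac{q\,(t(p+x)-p)^2}{px(p+q+x)}\Big)dx .
\end{equation}
For $q>0$ the integral is positive, is continuous in $(p,q,t)$, and has a positive derivative in $q$. At a fixed $t$, the rate in Theorem \ref{main} therefore has a positive derivative at $\mu=0$. This gives the first inequality. For the second, fix a small $\mu_0>0$. On the compact set $|\mu|\le\mu_0$, $0\le t\le1$, the integral is bounded away from zero. For $|\mu|>\mu_0$ we have $p<P-\mu_0^2Q$.

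$(b)$ The upper bound is in Theorem \ref{main}. With $\nu=\nu(Q)$, a Taylor expansion gives
\[
\sR(P,Q,P/\nu)=\frac{P(1+Q/\nu)^2}{Q+\nu}-\frac{PQ}{\nu^2}+O(P^2)=\frac P\nu+O(P^2).
\]
Replacing $(Q,N)$ by $(Q-d,N+d)$ changes $\nu$ to $\nu+d$. Now spend all the power and all the description on a fraction $\delta$ of the modes. This achieves $\delta\,\sC(P/\delta,Q-d,N+d)$ with $d=Qe^{-R_S/\delta}$. Let $P\to0$ and then $\delta\to0$.

$(c)$ Take a code from Section \ref{ach} for a power $P'<P$, with received amplitudes $x(m,s^n)$. Let Alice and Bob share a Haar random unitary $O$ on $\mathbb{C}^n$. Alice draws $\varrho$ with the law of the norm of an i.i.d.\ $\CN(0,Q)$ vector, so that $S'=\varrho\,OS^n/|S^n|$ is such a vector. She sends the coherent state with received amplitude $O^{-1}(x(m,S')+S')-S^n$. Its norm is at most $\sqrt{nP'}+\big|\varrho-|S^n|\big|$, which is below $\sqrt{nP}$ with probability tending to one; otherwise, or if $S^n=0$, she sends the vacuum. Bob applies the interferometer $O$, which preserves the thermal noise, and obtains the output of the original code. Fix a good $O$ and let $P'\uparrow P$.

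$(d)$ Separate codes achieve this rate. For the converse, make the choices of Section \ref{conv} separately for each $j$, and apply Theorem \ref{ineq} once to all the modes together.
\end{proof}

\section{Definitions}\label{defs}
The input and output modes have annihilation operators $a_i$ and $b_i$, and $\hat n$ is the total photon number on either side. For $\alpha\in\mathbb{C}^n$, $W(\alpha)$ is the displacement operator and $\ket\alpha=W(\alpha)\ket0$. The thermal state with mean photon number $N$ is $\tau_N$. We write $H$ for von Neumann entropy, $h$ for differential entropy on $\mathbb{C}^n$, and $D$ for relative entropy. An $n$-mode state with $\tr[\rho\hat n]\le nx$ has $H(\rho)\le ng(x)$. The entropy is lower semicontinuous, and it is continuous on sets of bounded mean photon number \cite{holevo}.

\begin{definition}
For $\eta>0$ and $N\ge\max\{0,\eta-1\}$, the channel $\cN_{\eta,N}$ is the unique one that maps $\ket\alpha\bra\alpha$ to $W(\sqrt\eta\alpha)\tau_NW(\sqrt\eta\alpha)^\dagger$ for all $\alpha\in\mathbb{C}$. With interference $s$, the dirty paper channel maps $\sigma$ to $W(s)\cN_{\eta,N}(\sigma)W(s)^\dagger$.
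\end{definition}

Pure loss is the case $\eta\le1$, $N=0$. An output displacement by $s$ is the same as an input displacement by $s/\sqrt\eta$. An input with mean photon number $x$ gives an output with mean photon number $\eta x+N$.

\begin{definition}
An $(n,M_n,M_{e,n},\eps_n)$ code of power $P$ has three parts:
\begin{itemize}
\item Charlie's measurable description map $k:\mathbb{C}^n\to[1:M_{e,n}]$;
\item Alice's $n$-mode states $\sigma_{m,k}$, with $\eta\,\E\,\tr[\sigma_{M,k(S^n)}\hat n]\le nP$, where the message $M$ is uniform on $[1:M_n]$ and independent of $S^n$;
\item Bob's POVM on the $n$ output modes, which returns $M$ with probability at least $1-\eps_n$.
\end{itemize}
\end{definition}

\begin{definition}
The capacity $C(P,R_S)$ is the supremum of $\liminf_n\frac1n\log M_n$ over sequences of codes of power $P$ with $\eps_n\to0$ and $\limsup_n\frac1n\log M_{e,n}\le R_S$. For $C(P,\infty)$, Alice's state is a measurable function of $(m,s^n)$ itself.
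\end{definition}

\section{Proof of Theorem \ref{main}}
\subsection{Achievability}\label{ach}
We use two standard facts about i.i.d.\ random codebooks, both valid for continuous alphabets. \emph{Packing} \cite{hn,holevo}: on a classical-quantum channel whose average output has finite entropy, a codebook of rate below the Holevo information $I[U;B]$ can be decoded with expected average error tending to zero. \emph{Soft covering} \cite{cuff}: if the rate exceeds $I[U;S]$, a uniformly chosen codeword sent through $p_{S|U}$ produces a law whose expected total variation distance from $p_S^{\otimes n}$ tends to zero. The encoders below are likelihood encoders \cite{scp}.

Suppose first that Alice knows $S^n$. Fix $\mu$, $t$ and $p>0$ with $p+\mu^2Q<P$, and put $q=(1-\mu)^2Q$. Let $X_0\sim\CN(0,p)$ be independent of $S$, and set
\[
U=X_0+t(1-\mu)S,\qquad X=X_0-\mu S=U-t(1-\mu)S-\mu S .
\]
If Alice sends $\ket{X/\sqrt\eta}$, Bob receives $\tau_N$ displaced by $X_0+(1-\mu)S$. This displacement is Gaussian with variance $p+q$, and its conditional variance given $U$ is $pq(1-t)^2/(p+t^2q)$. Hence $I[U;B]-I[U;S]=\sR(p,q,t)$.

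\textbf{The codebook:} Take $r>I[U;S]$ and $R$ with $R+r<I[U;B]$. Draw $U^n[m,l]$ i.i.d.\ from $p_U^{\otimes n}$ for $m\le e^{nR}$ and $l\le e^{nr}$. In an auxiliary experiment, $m$ and $l$ are uniform and $S^n$ is generated from $U^n[m,l]$ through $p_{S|U}$.

\textbf{Alice's encoding strategy:} Given $(m,s^n)$, Alice draws $l$ from its posterior law in the auxiliary experiment. She computes $x^n$ from $U^n[m,l]$ and $s^n$. She sends $\ket{x^n/\sqrt\eta}$ if $|x^n|^2\le nP$, and the vacuum otherwise.

\textbf{Bob's decoding strategy:} Bob decodes $(m,l)$ with the packing measurement for the channel from $U$ to $B$.

\textbf{Probability of error analysis:} In the auxiliary experiment, the decoding error tends to zero by packing, and $\Pr\{|X^n|^2>nP\}\to0$ by the law of large numbers. By soft covering, the expected total variation distance between the two experiments tends to zero. We may therefore fix a good codebook and a good value of Alice's randomness. Letting $p\uparrow P-\mu^2Q$ shows that $C(P,\infty)\ge\sC(P,Q,N)$.

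\textbf{Charlie's encoding strategy:} For finite $R_S$, take $Qe^{-R_S}<d<Q$. Write $S$ as a sum of independent variables $\tilde S\sim\CN(0,Q-d)$ and $S-\tilde S\sim\CN(0,d)$, so that $I[S;\tilde S]<R_S$. Charlie uses a likelihood encoder with an i.i.d.\ codebook $\tilde S^n[k]$ of rate $R_S$. By soft covering, the law of $(S^n,\tilde S^n[k])$, averaged over this codebook, approaches the i.i.d.\ law in total variation. Under the i.i.d.\ law, the residual $S-\tilde S$ adds $d$ thermal photons. Alice and Bob can thus use the code above with parameters $(Q-d,N+d)$. Fix Charlie's codebook and randomness, and let $d\downarrow Qe^{-R_S}$.

\subsection{Converse}\label{conv}
Since $C(P,R_S)\le C(P,\infty)$, we assume that Alice knows $S^n$. We first evaluate the constant in Theorem \ref{ineq}.

\begin{lemma}\label{gamma}
Let $v>0$, $L=L(v)$, $\nu=\nu(v)$ and $c=v/(L\nu)$. Then
\[\Gamma_N(c)=\log(\pi eL^2/v)-g(N+v)-c\nu^2/v.\]
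\end{lemma}
\begin{proof}
Call the variables in the supremum $s$ and $u$. For fixed $u$, the best $s$ solves $s-\sqrt{su}=1/c$. The resulting function of $u$ is continuous on $[0,\infty)$ and has derivative $1/\sqrt{su}-1/L(u)$ for $u>0$. The map $x\mapsto x^2/u-x$ increases for $x\ge u$, so this derivative has the sign of $L(u)^2/u-L(u)-1/c$. That expression vanishes at $u=v$, where $s=L^2/v$. It suffices to show that it is strictly decreasing. Put $y=N+u$. Since $L'(u)=L(u)^2/(y(y+1))$, its derivative is
\[
\frac{L(u)^2}{u^2}\Big[\frac{u(2L(u)-u)}{y(y+1)}-1\Big].
\]
From $u\le y<L(u)<y+\frac12$ we get $u(2L(u)-u)\le y(2L(u)-y)<y(y+1)$.
\end{proof}

Fix a code. Let $\sigma$ be Alice's random state, and let $\tilde\sigma$ be $\sigma$ displaced by $S^n/\sqrt\eta$. Bob's state for the message $m$ is $\rho_m=\cN_{\eta,N}^{\otimes n}(\E[\tilde\sigma\mid M=m])$. By Fano's inequality and Holevo's bound, $(1-\eps_n)\log M_n\le n\chi+\log2$, where $n\chi=H(\E\rho_M)-\E H(\rho_M)$. We show that $\chi\le\sC(P,Q,N)$ and $\chi\le P/\nu(Q)$.

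Define $\mu$ by $\sum_i\re\E[\bar S_i\tr(\sigma A_i)]=-n\mu Q$. Put $p=P-\mu^2Q$ and $q=(1-\mu)^2Q$. For every real $\gamma$, the power constraint gives
\begin{equation}\label{moments}
\frac1n\sum_i\E\Delta_i(\gamma S^n,\tilde\sigma)\le P-2(1-\gamma)\mu Q+(1-\gamma)^2Q=p+(1-\mu-\gamma)^2Q .
\end{equation}
Taking $\gamma=1-\mu$ shows that $p\ge0$. Taking $\gamma=0$ shows that $H(\E\rho_M)\le ng(N+p+q)$.

Given $M=m$, the vector $Z=\gamma S^n$ has entropy $n\log(\pi e\gamma^2Q)$. Apply Theorem \ref{ineq} to $(Z,\tilde\sigma)$ for each $m$, with the constant of Lemma \ref{gamma}, and average over $m$. For all $v>0$ and $\gamma\ne0$ we obtain
\begin{equation}\label{family}
\chi\le g(N+p+q)-g(N+v)-\log\frac{\gamma^2Qv}{L^2}+\frac v{L\nu}\Big[p+(1-\mu-\gamma)^2Q-\frac{\nu^2}v\Big].
\end{equation}

\textbf{Consider $p,q>0$:} Put $v(t)=pq(1-t)^2/(p+t^2q)$. The function $t\nu(v(t))-p(1-t)$ is negative at $t=0$. It is positive for $t$ near $1$, because $\nu(v)\ge1/\log(1+1/v)-v$. Choose a zero $t\in(0,1)$, and take
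\[
v=v(t),\qquad\gamma=(1-\mu)\Big(1+\frac p{tq}\Big).
\]
Then $\nu=p(1-t)/t$ and $L=v+\nu=p(1-t)(p+tq)/(t(p+t^2q))$. Consequently
\[
\frac{\nu^2}v=p+\frac{p^2}{t^2q}=p+(1-\mu-\gamma)^2Q,\qquad\frac{\gamma^2Qv}{L^2}=1+\frac{t^2q}p .
\]
So \eqref{family} reads $\chi\le\sR(p,q,t)$, which is at most $\sC(P,Q,N)$.

\textbf{Consider $p>0$, $q=0$:} Apply Theorem \ref{ineq} instead to an independent vector $Z$ with i.i.d.\ $\CN(0,L^2/v)$ entries. This gives
\[\chi\le g(N+p)-g(N+v)+\frac{v}{L\nu}(p+L+\nu).\]
As $v\to0$, the right side tends to $g(N+p)-g(N)=\sR(p,0,t)$.

\textbf{Consider $p=0$:} Inequality \eqref{moments} stays true with any $p'>0$ in place of $p$. The two cases above and \eqref{lossformula} then give $\chi\le g(N+p')-g(N)$. Hence $\chi=0$.

Finally, take $v=Q$ and $\gamma=L/Q$ in \eqref{family}. We have $p+q=Q+P-2\mu Q$, and $g$ is concave, so
\[
\chi\le\frac{P-2\mu Q}L+\frac Q{L\nu}(P+2\mu\nu)=\frac P{\nu(Q)} .
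\]
Theorem \ref{main} is thus reduced to Theorem \ref{ineq}.

\section{Proof of Theorem \ref{ineq}}
We maximize a penalized form of the inequality over a family of states on which the maximum is attained. We then perturb a maximizer by weakly measuring either $Z_i$ or a combination of $A_i$ and $Z_i$. Together with an elementary inequality, the resulting conditions force the input to be coherent and the output to be thermal. The argument treats one mode at a time inside the $n$-mode maximizer, so no tensorization step is needed.

\subsection{A scalar inequality}
Put $\omega(\ell)=(e^\ell-1)/\ell=\int_0^1e^{s\ell}\,ds$.

\begin{lemma}\label{scalar}
Let $w(s)=\alpha_1e^{-\ell_0s}-\alpha_2$ be a probability density on $[0,1]$, where $\ell_0,\alpha_1>0$ and $\alpha_2\ge0$. Put $w_0=w(0)$ and $\Lambda(\ell)=\int_0^1w(s)e^{s\ell}\,ds$. There is a $\xi\in[0,1-1/w_0]$ such that, for all real $\ell$,
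\[
\frac{w_0}{\Lambda(\ell)}\le\frac1{\omega(\ell)}+w_0-\frac1{1-\xi+\xi e^{-\ell}} .
\]
\end{lemma}
\begin{proof}
Let $F(s)=\int_s^1w$, let $\bar s=\int_0^1F$ be the mean of $w$, and take $\xi=w_0\bar s-\frac12$. Integrating $w'=-\ell_0(w+\alpha_2)$ shows that $w_0\ge\ell_0$. Hence $r=w-w_0F$ has the nonincreasing derivative $(w_0-\ell_0)w-\ell_0\alpha_2$. As $r(0)=0$ and $r(1)\ge0$, it follows that $r\ge0$. Integrating $r$ gives $\xi\le\frac12$. Since $w$ is decreasing, we have $w_0>1$, $F(s)\ge1-w_0s$ and $\bar s\le\frac12$. These give $0\le\xi\le(w_0-1)/2$. The two upper bounds on $\xi$ imply $\xi\le1-1/w_0$.

The asserted inequality is equivalent to
\[
\Phi(\ell):=(1-\xi+\xi e^{-\ell})\big[\Lambda+w_0\,\omega\,(\Lambda-1)\big]-\omega\Lambda\ge0 .
\]
Our choice of $\xi$ gives $\Phi(0)=\Phi'(0)=0$. Using $\omega(\Lambda-1)=(e^\ell-1)\int_0^1F(s)e^{s\ell}ds$, we can write $\Phi(\ell)=\int_{-1}^2\varphi(s)e^{s\ell}ds$, where
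\[
\varphi(s)=\begin{cases}
\xi\,r(s+1),&-1\le s<0,\\
(1-\xi)r(s)+(1+\xi w_0)F(s)-1,&0\le s\le1,\\
\big((1-\xi)w_0-1\big)F(s-1),&1<s\le2.
\end{cases}
\]
The outer pieces are nonnegative. The middle piece is an affine function plus a multiple of $e^{-\ell_0s}$, so it is convex or concave, and $\varphi(0)=\xi w_0\ge0$. In either case $\{\varphi<0\}$ is an interval. If this interval is empty we are done. Otherwise, subtract from $e^{s\ell}$ the affine function of $s$ that agrees with it at the ends of the interval. This does not change the integral, because $\int\varphi=\int s\varphi=0$. By convexity the new integrand is nonnegative.
\end{proof}

\subsection{An extremal ensemble}
\textbf{Reductions:} Choose a Fock vector $\ket{\mathbf{k}}$ with probability $\bra{\mathbf{k}}\sigma\ket{\mathbf{k}}$, and replace $\sigma$ by the normalized vector $\sigma^{1/2}\ket{\mathbf{k}}$. This changes neither side of the inequality, so we may assume that $\sigma$ is pure. Next, project this vector onto at most $n_0$ photons and normalize it, using the vacuum if the projection is zero. This does not increase its mean photon number. Both sides converge as $n_0\to\infty$, by dominated convergence and the continuity of $H$. Finally, replacing each $N_i$ by $N_i+\delta$ does not increase $\Gamma_{N_i}$, and the output entropy converges as $\delta\to0$. So we may fix $n_0$ and assume that
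\[N_i>0,\qquad\eta_i<N_i+1\qquad\text{for all }i.\]

Let $\cC$ consist of the vectors $\psi=W(\alpha)\phi$, where $\alpha\in\mathbb{C}^n$ and $\phi$ is a unit vector with at most $n_0$ photons. Up to normalization, these are the polynomials of degree at most $n_0$ in the $a_i^\dagger$ applied to coherent states. The set of multiples of vectors in $\cC$ is therefore preserved by displacements, by $1+t(a_i-z)$, and by $e^{-s(a_i-z)^\dagger(a_i-z)}$, for $t,z\in\mathbb{C}$ and $s\ge0$. We write $\Psi=\ket\psi\bra\psi$ and $\av T=\bra\psi T\ket\psi$.

An \emph{ensemble} is a random pair $(Z,\psi)$, with $\psi\in\cC$, that meets the hypotheses of Theorem \ref{ineq}. Its output is $\rho=\cN(\E\Psi)$. Fix $\eps>0$ and put
\[
V(z)=\sum_ic_i(A_i-z_i)^\dagger(A_i-z_i)+\eps|z|^2,\qquad\cF=h(Z)-H(\rho)-\E\av{V(Z)} .
\]
It suffices to prove $\cF\le\sum_i\Gamma_{N_i}(c_i)$ for all ensembles, and then let $\eps\to0$. Below, $C$ and $\delta$ denote positive constants that may change from line to line.

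\begin{lemma}\label{ext}
The functional $\cF$ attains its maximum $\cF_*$. Fix a maximizer $(Z,\psi)$ with output $\rho$, and let $f$ be the density of $Z$.
\begin{description}
\item[$(i)$] The state $\rho$ is faithful. The operator $K=-\log\rho$ satisfies $K\le C(\hat n+1)$, and $K(\hat n+1)^{-2}$ is bounded.
\item[$(ii)$] Put $\cE(z,X)=\tr[K\cN(X)]+\tr[V(z)X]$ and $\cE_0(z)=\inf_{\psi'\in\cC}\cE(z,\Psi')$. Almost surely, $\cE(Z,\Psi)=\cE_0(Z)$ and $|\alpha|\le C(1+|Z|)$. All moments of $Z$ are finite.
\item[$(iii)$] For every $i$ and every ensemble $(Z',\psi')$, with density $f'$ and output $\rho'$,
\begin{multline}\label{master}
D(\rho'\|\rho)+c_i\big|\E[\tr(A_i\Psi')-Z_i']\big|^2+\eps|\E Z_i'|^2\\
\le D(f'\|f)+\E\big[\cE(Z',\Psi')-\cE_0(Z')\big].
\end{multline}
In particular $\E Z_i=\E\av{A_i}=0$.
\end{description}
\end{lemma}
\begin{proof}
We have $V(z)\ge\delta(\hat n+|z|^2)$, $H\ge0$ and $h(Z)\le n\log(\pi e\,\E|Z|^2/n)$. So $\E|Z|^2$ and $\E\av{\hat n}$ stay bounded along a maximizing sequence. Also $|\alpha|\le\av{\hat n}^{1/2}+n_0^{1/2}$, and $\phi$ lies in a compact sphere. The laws of $(Z,\alpha,\phi)$ therefore have a weakly convergent subsequence, along which the outputs converge in trace norm. The quantity $h(Z)-\eps\E|Z|^2$ is a constant minus a relative entropy to a Gaussian, so it is upper semicontinuous. So are $-H(\rho)$ and $-\E\Delta_i$. The limit is thus a maximizer.

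$(i)$ Write $\cN$ as pure loss with transmissivities $\eta_i/(N_i+1)<1$, followed by the amplifiers $\cN_{N_i+1,N_i}$. Choose a Fock vector $\ket{\mathbf{k}}$ of largest photon number among those occurring in $\phi$. The Kraus operator that loses $\mathbf{k}$ photons maps $\phi$ to a nonzero multiple of the vacuum. Hence $\cN(\Psi)$ dominates a positive multiple of a displacement of $\bigotimes_i\tau_{N_i}$. Comparing Gaussian mixtures of coherent states, this in turn dominates a positive multiple of $\bigotimes_i\tau_{N_i/2}$. Averaging gives $\rho\ge\delta\bigotimes_i\tau_{N_i/2}$. Operator monotonicity of the logarithm now gives $K\le C(\hat n+1)$.

Moreover, a unit vector $\chi$ with exactly $m$ photons has $\|e^{K/2}\chi\|^2\le e^{C(m+1)}$. Applying $x\le y+e^{(x-y)/2}$ with $y=C(m+1)$ gives $\|K\chi\|\le C(m+1)+1$. Summing over $m$ with the Cauchy--Schwarz inequality shows that $K(\hat n+1)^{-2}$ is bounded.

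$(ii)$ The value of any ensemble is
\begin{equation}\label{split}
\cF'=h(Z')-\E\,\cE(Z',\Psi')+D(\rho'\|\rho).
\end{equation}
Hence our maximizer also maximizes $h(Z')-\E\,\cE(Z',\Psi')$. Testing with the vacuum gives $\eps|z|^2\le\cE_0(z)\le C(1+|z|^2)$. As $\cE$ is continuous in $(z,\alpha,\phi)$, near-minimizers for $\cE_0(z)$ can be chosen measurably from a countable dense set. By the Gibbs variational principle, $f=e^{-\cE_0-\cF_*}$ and $\cE(Z,\Psi)=\cE_0(Z)$ almost surely. So $Z$ has Gaussian tails, and $\delta\av{\hat n}\le\cE_0(Z)\le C(1+|Z|^2)$.

$(iii)$ By \eqref{split} and the formula for $f$, the right side of \eqref{master} equals $\cF_*-\cF'+D(\rho'\|\rho)$. Centre $Z_i'$ by a constant shift, and centre mode $i$ by a constant displacement. Neither entropy changes, and $\cF'$ increases by the two squared terms in \eqref{master}. The new value is at most $\cF_*$.
\end{proof}

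\subsection{First and second variations}
Fix a mode $i$, and write $A,b,c,\eta,N$ for $A_i,b_i,c_i,\eta_i,N_i$. The operators to which we apply $\cN$ below have rapidly decreasing matrix elements in the Fock basis, with bounds polynomial in $|Z|$. The channel preserves such bounds, since the output moments of $\hat n$ are bounded by the input moments. By Lemma \ref{ext}, we may therefore take Taylor expansions under the expectation and trace them against $K$ or against polynomials in the mode operators.

\textbf{Identities:} For these operators $X$,
\begin{equation}\label{channel}
\begin{gathered}
\tr[b^\dagger\cN(X)]=\tr[A^\dagger X],\qquad\cN([A^\dagger,X])=\eta\,[b^\dagger,\cN(X)],\\
\cN(AX)=(N+1)\,b\,\cN(X)-N\,\cN(X)\,b .
\end{gathered}
\end{equation}
The second identity is the derivative of displacement covariance. The other two hold for $X=\ket\alpha\bra\alpha$, where we use $(N+1)b\tau_N=N\tau_Nb$. They extend to the operators we need by linearity and differentiation in $\alpha,\bar\alpha$.

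Write $\rho=\sum_j\lambda_j\ket j\bra j$. To an operator $X$ we associate the array $\widehat X_{jk}=\bra jX\ket k/\sqrt{\lambda_k}$. Put $\ell_{jk}=\log(\lambda_j/\lambda_k)$ and $\beta=\widehat{b\rho}$. Arrays are multiplied entrywise, and $\sum$ runs over all pairs $(j,k)$. Then $\widehat{\rho b}=e^\ell\beta$, and $[b,b^\dagger]=1$ becomes
\begin{equation}\label{ccr}
\sum\ell\,\omega(\ell)|\beta|^2=\sum(e^\ell-1)|\beta|^2=1 .
\end{equation}

Let $\chi$ be a random vector and $X=\cN(\E\ket\chi\bra\psi)$. By complete positivity, the block matrix with rows $(\cN(\E\ket\chi\bra\chi),X)$ and $(X^\dagger,\rho)$ is positive. Its Schur complement gives
\begin{equation}\label{A}
\sum|\widehat X|^2\le\E\|\chi\|^2 .
\end{equation}
If $\chi$ is a random scalar multiple of $\psi$, the same bound applies to $X^\dagger$. In that case we also have
\begin{equation}\label{C}
\sum e^{-\ell}|\widehat X|^2\le\E\|\chi\|^2 .
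\end{equation}

By \eqref{channel}, the array of $\cN(\E A\Psi)$ is $(N+1-Ne^\ell)\beta$. Since $N>0$, \eqref{A} shows that $e^\ell\beta$ is square summable. So is $\beta\log\lambda_j$, because its squared norm is $\tr[K^2b\rho b^\dagger]$, which is finite by Lemma \ref{ext}. As $0\le-\log\lambda_k\le-\log\lambda_j+e^\ell$, the same is true of $\beta\log\lambda_k$ and $\ell\beta$. For $X$ as in \eqref{A}, we can thus compute traces by the absolutely convergent sums
\begin{equation}\label{traces}
\tr[b^\dagger X]=\sum\bar\beta\widehat X,\qquad\tr\big(K[b^\dagger,X]\big)=\sum\ell\,\bar\beta\widehat X .
\end{equation}

\textbf{First variations:} Let $y$ be the array of $\cN(\E Z_i\Psi)$, and put
\[
\Sigma=\E|Z_i|^2>0,\qquad Y=\re\E[\bar Z_i\av A]=\re\sum\bar\beta y .
\]
Multiplying $Z_i$ by $e^t$, for real $t$, adds $2t$ to $h(Z)$ and leaves $\rho$ unchanged. Stationarity of $\cF$ gives
\begin{equation}\label{theta}
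\theta:=c(\Sigma-Y)=1-\eps\Sigma<1 .
\end{equation}
Next, displace mode $i$ of $\psi$ by $tZ_i/\sqrt\eta$. The derivative of the output at $t=0$ is $[b^\dagger,\cN(\E Z_i\Psi)]$ plus its adjoint, and the derivative of $\E\av{V(Z)}$ is $-2\theta$. Since $\E\,\cE$ is minimal at $t=0$, \eqref{traces} gives
\begin{equation}\label{first}
\re\sum\ell\,\bar\beta y=\theta .
\end{equation}

\textbf{Second variations:} These are collected in the following lemma.

\begin{lemma}\label{second}
We have
\begin{equation}\label{B1}
\sum|y|^2/\omega(\ell)\le\theta Y .
\end{equation}
Further, let $T=A-\zeta Z_i$ with $\zeta$ real, let $x$ be the array of $\cN(\E T\Psi)$, and put
\[\Omega=-\re\sum\ell\,\bar\beta x-c\,\re\E\av{(A-Z_i)^\dagger T}.\]
Then $\Omega\ge0$ and
\begin{equation}\label{B2}
\sum|x|^2/\omega(\ell)\le\E|\av T|^2+\eta\,\Omega .
\end{equation}
\end{lemma}
\begin{proof}
Let $T$ be either $Z_i$ or $A-\zeta Z_i$, and put $X=\cN(\E T\Psi)$. For small complex $t$, define
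\[
\psi_t=e^{-|t|^2T^\dagger T/2}(1+\bar tT)\psi,\qquad\text{so that}\quad\|\psi_t\|^2=1+2\,\re(\bar t\av T)+O(|t|^3).
\]
Reweight the underlying probability by $\|\psi_t\|^2/\E\|\psi_t\|^2$, and consider $(Z,\psi_t/\|\psi_t\|)$. This is an ensemble. Since $\E\av T=0$, we have $\E\|\psi_t\|^2=1+O(|t|^3)$. We apply \eqref{master} to this ensemble, average over the four values of $t$ with $t^4=r^4$, divide by $r^2$, and let $r\downarrow0$.

By data processing, $D(f'\|f)$ is at most the relative entropy of the reweighting. The latter is $\frac12\E(2\,\re\bar t\av T)^2+O(r^3)$. So this term contributes at most $\E|\av T|^2$.

The average of $\ket{\psi_t}\bra{\psi_t}$ over the four values is
\[\Psi-\tfrac12r^2\big([T^\dagger,T\Psi]+[T^\dagger,T\Psi]^\dagger\big)+O(r^3),\]
and the commutator has trace zero. So the last term of \eqref{master} contributes $-\re\E\,\cE(Z,[T^\dagger,T\Psi])$. This number is nonnegative, because $\cE\ge\cE_0$ on $\cC$. It is zero when $T=Z_i$. When $T=A-\zeta Z_i$ it equals $\eta\Omega$, by \eqref{channel}, \eqref{traces} and $[V(z),A^\dagger]=c\eta(A-z_i)^\dagger$.

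The new output is $\rho'=\rho+\bar tX+tX^\dagger+O(r^2)$. Apply the channel that keeps the block of the first $J$ eigenvectors of $\rho$ and maps its complement to a flag. Data processing and the finite-dimensional expansion of relative entropy give
\[
D(\rho'\|\rho)\ge\frac12\sum_{j,k\le J}\frac{|\bra j(\bar tX+tX^\dagger)\ket k|^2}{\lambda_k\,\omega(\ell_{jk})}+o(r^2).
\]
The denominator is symmetric in $j$ and $k$, and averaging removes the terms in $t^2$ and $\bar t^2$. Letting $J\to\infty$ after $r\downarrow0$, this term contributes at least $\sum|\widehat X|^2/\omega(\ell)$. Dropping the two squares in \eqref{master} now proves \eqref{B2}.

For $T=Z_i$ we keep the squares. The new mean of $Z_i$ is $t\Sigma+\bar t\,\E Z_i^2+O(r^3)$, so its squared modulus contributes at least $\Sigma^2$. In the same way, the new mean of $Z_i-\av A$ contributes at least $(\Sigma-Y)^2$. Therefore
\[\sum|y|^2/\omega(\ell)\le\Sigma-\eps\Sigma^2-c(\Sigma-Y)^2,\]
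and the right side is $\theta Y$ by \eqref{theta}.
\end{proof}

\subsection{The extremal input is coherent and its output is thermal}
If $\theta\le0$, then $Y\ge\Sigma>0$. This forces $y\ne0$ and contradicts \eqref{B1}. So $0<\theta<1$. By \eqref{B1} and the Cauchy--Schwarz inequality, $Y^2\le\theta Y\sum\omega(\ell)|\beta|^2$, and hence
\begin{equation}\label{Y}
Y\le\theta\sum\omega(\ell)|\beta|^2 .
\end{equation}

\textbf{Choice of $T$:} By the intermediate value theorem, there is an $\ell_0>0$ with
\[
\frac{c\,\theta}{c+\ell_0}\,\omega(\ell_0)+N(e^{\ell_0}-1)=1 ,
\]
because the left side is $\theta<1$ at $\ell_0=0$ and tends to infinity. Take $\zeta=c/(c+\ell_0)$ and $T=A-\zeta Z_i$ in Lemma \ref{second}, and put
\[
\Pi=\E\|T\psi\|^2,\qquad\Pi_0=\E|\av T|^2,\qquad\Theta=-\re\sum(\ell-\ell_0)\bar\beta x .
\]
We have $\sum\bar\beta x=\E\av{A^\dagger T}$ and $\ell_0A+c(A-Z_i)=(c+\ell_0)T$. Therefore
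\begin{equation}\label{Theta}
\Theta=\Omega+(c+\ell_0)\Pi .
\end{equation}
We will show that also $\Theta\le\Omega+\kappa\Pi$ for some $\kappa<c+\ell_0$.

\textbf{A lower bound on $\Theta$:} Let $G(\ell)=\zeta\theta\,\omega(\ell)+N(e^\ell-1)-1$, so that $G(\ell_0)=0$. Since $x=(N+1-Ne^\ell)\beta-\zeta y$, equations \eqref{first}, \eqref{ccr} and \eqref{Y} give
\begin{equation}\label{lower}
\Theta=\zeta(\theta-\ell_0Y)+\sum(\ell-\ell_0)\big(N(e^\ell-1)-1\big)|\beta|^2\ge\sum(\ell-\ell_0)G(\ell)|\beta|^2 .
\end{equation}
The divided difference of $G$ is a Laplace transform:
\[
\frac{G(\ell)}{\ell-\ell_0}=\int_0^1\tilde w(s)e^{s\ell}ds,\qquad\tilde w(s)=Ne^{(1-s)\ell_0}+\zeta\theta\,\frac{e^{(1-s)\ell_0}-1}{\ell_0}>0 .
\]
The equation $G(\ell_0)=0$ says that $\tilde w(0)=N+1$. Setting $\ell=0$ gives
\[
\frac1\kappa:=\int_0^1\tilde w=\frac{1-\zeta\theta}{\ell_0}>\frac{1-\zeta}{\ell_0}=\frac1{c+\ell_0}.
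\]
The density $w=\kappa\tilde w$ satisfies the hypothesis of Lemma \ref{scalar}, with $w_0=\kappa(N+1)$. In the notation of that lemma, \eqref{lower} reads
\begin{equation}\label{lower2}
\kappa\,\Theta\ge\sum(\ell-\ell_0)^2\Lambda(\ell)|\beta|^2\ge0 .
\end{equation}

\textbf{An upper bound on $\Theta$:} Let $x_0$ be the array of $\cN(\E\av T\Psi)$, and let $\xi$ be given by Lemma \ref{scalar}. Apply \eqref{A} to $\chi=T\psi-\av T\psi/w_0$, and apply \eqref{A} and \eqref{C} to $\chi=\av T\psi$. Because $0\le\xi\le1-1/w_0$, we get
\begin{align*}
w_0\sum|x-x_0/w_0|^2&\le w_0\Pi-(2-1/w_0)\Pi_0,\\
\sum\big(1-1/w_0-\xi+\xi e^{-\ell}\big)|x_0|^2&\le(1-1/w_0)\Pi_0 .
\end{align*}
The two summands on the left add up to $w_0|x|^2-2\,\re\bar xx_0+(1-\xi+\xi e^{-\ell})|x_0|^2$. Minimizing this over each entry of $x_0$ gives
\[
\sum\Big(w_0-\frac1{1-\xi+\xi e^{-\ell}}\Big)|x|^2\le w_0\Pi-\Pi_0 .
\]
Add \eqref{B2} and use Lemma \ref{scalar}. The terms $\Pi_0$ cancel. Since $\Omega\ge0$ and $\eta\le N+1$,
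\[
w_0\sum\frac{|x|^2}{\Lambda(\ell)}\le\eta\,\Omega+w_0\Pi\le(N+1)(\Omega+\kappa\Pi).
\]
The Cauchy--Schwarz inequality and \eqref{lower2} now give
\[
\Theta^2\le\kappa\,\Theta\sum\frac{|x|^2}{\Lambda(\ell)}\le\Theta\,(\Omega+\kappa\Pi).
\]
Thus $\Theta\le\Omega+\kappa\Pi$. As $\kappa<c+\ell_0$, comparison with \eqref{Theta} forces $\Pi=0$.

\textbf{The value of the maximum:} From $\Pi=0$ we get $x=0$ and $\Theta=0$. By \eqref{lower2}, $\beta$ vanishes unless $\ell=\ell_0$. The mode $i$ was arbitrary, so for every $i$ there are $\zeta_i,\ell_{0,i}>0$ with
\[
A_i\psi=\zeta_iZ_i\psi\quad\text{almost surely},\qquad\rho\,b_i=e^{\ell_{0,i}}\,b_i\,\rho .
\]
The second relation shows that every $b_i$ annihilates $\rho\ket0$, where $\ket0$ is the vacuum. So the vacuum is an eigenvector of $\rho$. The adjoint relation then determines $\rho$ on all Fock vectors, and shows that $\rho$ is a product of thermal states.

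Put $s_i=\E|Z_i|^2$ and $v_i=\zeta_i^2s_i$. By the first relation, output mode $i$ has mean photon number $N_i+v_i$, and $\E\Delta_i=(\sqrt{s_i}-\sqrt{v_i})^2$. Since $h(Z)\le\sum_i\log(\pi es_i)$,
\[
\cF_*\le\sum_i\big[\log(\pi es_i)-g(N_i+v_i)-c_i(\sqrt{s_i}-\sqrt{v_i})^2\big]\le\sum_i\Gamma_{N_i}(c_i).
\]
Theorem \ref{ineq} follows, and with it Theorem \ref{main}. \qed

\section{Conclusion}
We evaluated the quantum Gel'fand--Pinsker capacity of every phase-insensitive bosonic Gaussian channel with i.i.d.\ circularly symmetric Gaussian interference, with no restriction on the input states beyond their energy. Squeezing, non-Gaussian light and entanglement across channel uses bring no gain. Formula \eqref{lossformula} shows where the loss relative to Costa's theorem comes from. The quantum receiver behaves as if the noise level were spread over $[N,N+1]$, and no single precoding coefficient suits all of these levels.

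For a finite description rate we determined the capacity per photon, but at fixed power we have only the two bounds of Theorem \ref{main}. Warsi and Coon \cite{wc} asked what happens when side information also reaches the decoder. On the classical Gaussian channel with a fully informed encoder it is worthless. By Corollary \ref{cor}$(a)$ it has value on the bosonic channel, and the exact trade-off with its rate remains open. Phase-sensitive channels and interference that is not circularly symmetric are also not covered here.

\end{document}
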